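\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\meas}{meas}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Adaptive Control of Perturbed Integrator Chains within an Order-Optimal Factor of the Best Control in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper compares adaptive sliding mode design with the least control effort that would suffice if the whole perturbation were known in advance. The plant is a chain of $n\ge2$ integrators with a locally integrable perturbation and continuous measurement noise. No bound on the perturbation or on its derivatives is given. Suppose that some input, chosen in hindsight, keeps the measured output in $[-\delta,\delta]$. For any $\kappa>1$ and $\eps\in(0,1]$, a finite-dimensional output feedback with resets is shown to keep this output in $[-\kappa\delta,\kappa\delta]$ for all but a fraction $\eps$ of the time. Its $L^p$ effort is at most $C\eps^{-(n-1/p)}$ times that of the input chosen in hindsight, for all $p\in[1,\infty]$ at once. Both statements hold up to a start-up term, and $C$ depends only on $n$ and $\kappa$. For $1<\kappa<2$, no deterministic causal controller achieves a better order in $\eps$. The case $p=1$ concerns the total variation of the control, that is, its chattering. The underlying gain law also applies to the super-twisting algorithm, whose discontinuous gain it keeps below a constant times a local average of any such input, up to a decaying start-up term.
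\end{abstract}

\section{Introduction}

Sliding mode control (SMC) rejects matched perturbations by means of gains that dominate them \cite{Levant}. Its main cost is chattering, which grows with the gains. Since perturbation bounds are usually unknown or conservative, much work has gone into adapting the gains on line so that they are as small as possible.

One group of adaptive laws raises the gain when the sliding variable is large and lowers it otherwise \cite{Plestan,Shtessel}. A second group steers the gain towards a filtered equivalent control \cite{Utkin,Edwards}. For the super-twisting algorithm (STA), Xiong, Kamal and Jin \cite{Xiong} replace the filter with a third-order observer, so that the discontinuous gain follows the perturbation magnitude $|\rho(t)|$. Their design needs a bound on $\dot\rho$ and is analyzed without noise. They also observe that a real perturbation splits into a differentiable part and a remainder, and they leave the remainder to a fixed minimum gain.

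Barrier functions \cite{Obeid,Chitour} and funnel control \cite{Funnel} dispense with perturbation bounds and confine the output to a prescribed band. Differentiators are available for a known time-varying bound \cite{LevantLivne}, and with optimal noise accuracy for a known constant bound \cite{Seeber}. None of these results compares the effort spent with the effort that was necessary. Once a band is tolerated, as it must be under noise, $|\rho(t)|$ is no longer the right reference. A perturbation can be very large and still require almost no control.

The right reference is the best input in hindsight, which amounts to the best splitting of the perturbation into a part that is cancelled and a part that is ignored. Comparisons of this kind are known in competitive control for quadratic or strongly convex costs \cite{Shi,Goel}. Those results do not cover a band constraint or a total variation cost. To the author's knowledge, no such comparison has been proved for an adaptive SMC law.

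This paper gives a controller that competes with every input chosen in hindsight, for each perturbation separately and for all convex costs at once. The band is enlarged by an arbitrary factor $\kappa>1$ and may be left during a fraction $\eps$ of the time. For $1<\kappa<2$, the best possible ratio between the two $L^p$ efforts is shown to be of order $\eps^{-(n-1/p)}$. In particular, for the first-order plant treated by the STA, not knowing the future costs a factor of order $1/\eps$ in the total variation of the control.

Several ingredients are borrowed. Switching a gain at error thresholds is classical in adaptive control \cite{Miller}. The local time scale used below balances smoothness against tolerance, as in bandwidth selection \cite{Lepski}. It is a one-sided form of Otelbaev's average \cite{Otelbaev} and is estimated by a partition in the manner of \cite{Birman}. Bounding an on-line effort by local averages and then integrating is an idea from speed scaling \cite{Bansal}. A quantized play operator \cite{Krasnoselskii} is also used, and its steps are counted like the mistakes of a perceptron.

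Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} presents the design and proves its optimality. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

Let $n\ge2$ and consider
\begin{equation}\label{plant}
\dot z_i=z_{i+1}+w_i\quad(i<n),\qquad \dot z_n=w_n+\rho(t),\qquad y=z_1+\nu(t).
\end{equation}
The perturbation $\rho$ is locally integrable. The noise $\nu$ is continuous, with no restriction on its rate. Only $y$ is measured, and $w=(w_1,\dots,w_n)$ is produced by the controller. Two cases are of particular interest.
\begin{itemize}
\item The STA has $n=2$, $w_1=-\alpha|y|^{1/2}\sgn y$ and $w_2\in-\beta\sgn y$, where $\sgn0=[-1,1]$.
\item A plant $s^{(n-1)}=u+\varphi$ with $\dot\varphi=\rho$ and an absolutely continuous control $u$ has $z_1=s$, $w_1=\dots=w_{n-1}=0$ and $w_n=\dot u$. Then $\|w_n\|_1$ is the total variation of $u$.
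\end{itemize}

Let $f$ be the output of \eqref{plant} for $w=0$. This continuous function contains the initial state, the perturbation and the noise. By linearity $y=x_1+f$, where $x$ is the response of the unperturbed chain to $w$ from $x(0)=0$.

Fix a tolerance $\delta>0$. For $v\in L^1[0,T]$, let $x^v$ and $y^v=x_1^v+f$ correspond to $w=(0,\dots,0,v)$. The input $v$ is called \emph{admissible} on $[0,T]$ if
\begin{equation}\label{admissible}
|y^v(t)|\le\delta,\qquad t\in[0,T].
\end{equation}
It may depend on the whole of $f$, including its future. If $|\nu|\le\delta_\nu\le\delta$, every input that keeps $|z_1|\le\delta-\delta_\nu$ is admissible. If also $z(0)=0$, the exact compensation $v=-\rho$ is one such input. Condition \eqref{admissible} requires $|y(0)|\le\delta$, so the reaching phase is not considered.

A \emph{cost} is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Every cost is nondecreasing and satisfies
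\begin{equation}\label{convex}
\Phi(\vartheta s)\le\vartheta\,\Phi(s),\qquad 0\le\vartheta\le1.
\end{equation}
The objective is a causal controller that nearly satisfies \eqref{admissible} and whose cost is comparable to that of every admissible $v$. The controller knows neither $v$ nor $\Phi$.

\section{Adaptive-gain design}\label{sec:main}

This section first defines the local size of an admissible input. It then gives a gain law that stays within a constant factor of this size, followed by a correction that returns the output to the band. A matching lower bound comes last.

\subsection{Local size of an admissible input}

Extend $v\in L^1[0,T]$ by zero to $\bbR$, and fix a start-up time $H>0$. For $t\ge0$ define
\begin{equation}\label{r}
r(t)=\sup\Big\{\ell>0:\ \ell^{n-1}\int_{t-\ell}^t|v|\le\delta\Big\},\qquad \bar v(t)=\frac{\delta}{r(t)^n}.
\end{equation}
If $r(t)$ is finite, then $\bar v(t)$ is the average of $|v|$ over $[t-r(t),t]$. Otherwise $\bar v(t)=0$. In both cases $\bar v(t)\le\|v\|_\infty$. Put
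\begin{equation}\label{Lambda}
m(t)=\min\{r(t),H+t\},\qquad \Lambda(t)=\frac{\delta}{m(t)^n}=\max\Big\{\bar v(t),\frac{\delta}{(H+t)^n}\Big\}.
\end{equation}
The function $m$ has a positive lower bound because $v$ is integrable. Moreover,
\begin{equation}\label{m}
\int_{t-m(t)}^t|v|\le\frac{\delta}{m(t)^{n-1}},\qquad m(t')\le m(t)+t'-t\quad(t'\ge t\ge0).
\end{equation}
The second property holds because the inequality in \eqref{r} passes from an interval to its subintervals. For a cost $\Phi$, write
\[
J=\int_0^T\Phi(|v|)\,dt+H\,\Phi(\delta/H^n).
\]

\begin{lem}\label{lem:average}
Every cost $\Phi$ satisfies $\int_0^\infty\Phi(2^{-n-2}\Lambda)\,dt\le J$.
\end{lem}

\begin{proof}
The first step is to show that
\begin{equation}\label{L1}
\int_0^\infty\bar v\,dt\le2^{n+1}\|v\|_1 .
\end{equation}
Assume $v\ne0$. Let $a_0=0$, and let $a_{j+1}$ be the first $t>a_j$ with $(t-a_j)^{n-1}\int_{a_j}^t|v|=\delta$. Since $n\ge2$, such a time exists unless $v$ vanishes a.e.\ after $a_j$. In that case set $a_{j+1}=\infty$ and stop, which happens after finitely many steps. Let $I_j$ be the interval from $a_j$ to $a_{j+1}$, and let $I_{-1}=(-\infty,0]$. Then
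\[
\mu_j:=\int_{I_j}|v|=\delta|I_j|^{1-n},
\]
with the value zero for the two infinite intervals.

Put $d_j=\frac12\min\{|I_{j-1}|,|I_j|\}$ and let $t\in I_j$, $j\ge0$. By construction $r(t)\ge t-a_j$. Also $r(t)\ge d_j$, because
\[
\int_{t-d_j}^t|v|\le\mu_{j-1}+\mu_j\le2\delta(2d_j)^{1-n}\le\delta d_j^{1-n}.
\]
Hence
\[
\int_{I_j}\bar v\le\delta\int_0^\infty\max\{s,d_j\}^{-n}ds\le2\delta d_j^{1-n}\le2^n(\mu_{j-1}+\mu_j),
\]
and summation gives \eqref{L1}.

Next let $\lambda\ge0$ and $u=2(|v|-\lambda)_+$, and define $\bar u$ as in \eqref{r}. If $\bar v(t)>2\lambda$, then with $r=r(t)$,
\[
\int_{t-r}^tu\ge2r(\bar v(t)-\lambda)>r\bar v(t)=\delta r^{1-n},
\]
so $\bar u(t)\ge\bar v(t)$. Applying \eqref{L1} to $u$ yields
\[
\int_0^\infty(2^{-n-2}\bar v-\lambda)_+\le2^{-n-2}\int_0^\infty\bar u\le\int_0^T(|v|-\lambda)_+ .
\]
Every cost is an integral of the functions $s\mapsto(s-\lambda)_+$ against a nonnegative measure on $[0,\infty)$. Thus $\int\Phi(2^{-n-2}\bar v)\le\int\Phi(|v|)$. Finally, \eqref{convex} gives $\int_0^\infty\Phi(\delta/(H+t)^n)\,dt\le H\Phi(\delta/H^n)$.
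\end{proof}

\begin{lem}\label{lem:packing}
Let $s_0<s_1<\cdots$ be finitely many times with $s_1\ge0$ and $\lambda_j:=s_j-s_{j-1}\ge m(s_j)/2$ for $j\ge1$. With $c_0=2^{-n-4}3^{-n}$, every cost satisfies
\[
\sum_j\lambda_j\,\Phi(c_0\delta/\lambda_j^n)\le J .
\]
\end{lem}

\begin{proof}
Let $F(\ell)=\Phi(c_0\delta/\ell^n)$ and $I_j=[s_j,s_j+\lambda_j/2]$. By \eqref{m}, $m\le3\lambda_j$ on $I_j$. If $t\in I_j\cap I_k$ with $j<k$, then $\lambda_k\le s_k-s_j\le\lambda_j/2$. Since $F$ is nonincreasing and $F(2\ell)\le F(\ell)/4$,
\[
\sum_{j:\,t\in I_j}F(\lambda_j)\le2F(m(t)/3).
\]
Integration in $t$ gives $\sum_j\lambda_jF(\lambda_j)\le4\int_0^\infty\Phi(3^nc_0\Lambda)$. This is at most $J$ by \eqref{convex} and Lemma~\ref{lem:average}.
\end{proof}

\subsection{Update law for the gains}

Let $SX=(X_2,\dots,X_n,0)$ and $D=\operatorname{diag}(0,1,\dots,n-1)$. A \emph{stabilizer} is an upper semicontinuous set-valued map $G$ from $\bbR\times\bbR^{n_c}$ to $\bbR^n\times\bbR^{n_c}$, with nonempty compact convex values, such that the origin of
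\begin{equation}\label{nominal}
\Xi'\in(SX,0)+G(X_1,\zeta),\qquad \Xi=(X,\zeta),
\end{equation}
is globally strongly asymptotically stable. Thus $G$ is an output feedback for the unperturbed chain, with internal state $\zeta$ and $n_c\ge0$. The STA,
\[
G(e)=(-k_1|e|^{1/2}\sgn e,\,-k_2\sgn e),
\]
is a stabilizer for all $k_1,k_2>0$ \cite{Moreno}. For every $n$, a stabilizing linear observer-based feedback that acts through $w_n$ alone is another. It will be called the \emph{linear stabilizer}.

\begin{lem}\label{lem:robust}
For every stabilizer there is $a\in(0,1/4]$ with the following property. Let $\Xi$ be an absolutely continuous solution of
\begin{equation}\label{perturbed}
\Xi'\in(SX+aDX,0)+G(X_1+e,\zeta)+R
\end{equation}
on a compact interval. If $|e|\le a$, $\int|R|\le a$, and $|\Xi|\le na$ initially, then $|\Xi|<1/2$ on the whole interval.
\end{lem}

\begin{proof}
By the converse theorem of \cite{Clarke}, there is a smooth, proper, positive definite function $V$ whose derivative along every velocity of \eqref{nominal} is negative for $\Xi\ne0$. Choose $V_0>0$ with $\{V\le2V_0\}\subset\{|\Xi|<1/2\}$, and let $\mathcal A=\{V_0\le V\le2V_0\}$. The function
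\[
(\Xi,e)\mapsto\max_{\Gamma\in G(X_1+e,\zeta)}\nabla V(\Xi)\cdot\big((SX,0)+\Gamma\big)
\]
is upper semicontinuous and is negative on the compact set $\mathcal A\times\{0\}$. For small $a$, therefore, $V'\le|\nabla V||R|$ along \eqref{perturbed} while $\Xi\in\mathcal A$. Decrease $a$ so that $V\le V_0$ for $|\Xi|\le na$ and $a\max_{\mathcal A}|\nabla V|<V_0$. Then $V$ cannot pass from $V_0$ to $2V_0$.
\end{proof}

The gain law produces an input $w^0$. Let $x^0$ and $y^0=x_1^0+f$ be the responses to $w^0$ alone. With $a$ from Lemma~\ref{lem:robust}, $\Delta=\delta/a$ and a constant $Q>1$, the law is as follows.
\begin{description}
\item[(i)] Start at $t_0=0$ with a time constant $h=H$, a reference $o=0$, and $\zeta=0$.
\item[(ii)] Between resets, keep $o$ constant and apply
\begin{equation}\label{flow}
\Big(\frac{hw_1^0}{\Delta},\dots,\frac{h^nw_n^0}{\Delta},\,h\dot\zeta\Big)\in G\Big(\frac{y^0-o}{\Delta},\zeta\Big),\qquad \dot h=a .
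\end{equation}
\item[(iii)] At the first time $t_k>t_{k-1}$ with $\max\{|y^0-o|/\Delta,|\zeta|\}=1$, reset
\begin{equation}\label{reset}
h^+=\frac{\ell_k}{Q},\quad o^+=y^0(t_k),\quad \zeta^+=0,\qquad\text{where }\ \ell_k=\min\{h(t_k^-),\,t_k-t_{k-1}\}.
\end{equation}
\end{description}
The adaptive gain is $L(t)=\Delta/h(t)^n$. For the STA, \eqref{flow} is the usual algorithm acting on $y^0-o$, with $\alpha(t)=k_1\sqrt{L(t)}$ and $\beta(t)=k_2L(t)$. No estimate of the perturbation is formed. Its size is inferred from the time between two resets.

For an admissible $v$, the difference $\xi=x^0-x^v$ satisfies
\begin{equation}\label{xi}
\dot\xi_i=\xi_{i+1}+w_i^0\ \ (i<n),\qquad \dot\xi_n=w_n^0-v,\qquad \xi(0)=0,\qquad |y^0-\xi_1|\le\delta .
\end{equation}
Extend $\xi$, $w^0$ and $o$ by zero to $t<0$. Taylor's formula gives
\begin{equation}\label{taylor}
\xi_1(s)-\xi_1(t)=\sum_{i=2}^n\frac{(s-t)^{i-1}}{(i-1)!}\xi_i(t)+\int_t^s\Big[\sum_{i=1}^n\frac{(s-\tau)^{i-1}}{(i-1)!}w_i^0(\tau)-\frac{(s-\tau)^{n-1}}{(n-1)!}v(\tau)\Big]d\tau .
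\end{equation}

\begin{lem}\label{lem:interpolation}
Suppose that on $[t-\ell,t]$ the oscillation of $\xi_1$ is at most $A$, that $|w_i^0|\le A/\ell^i$ for all $i$, and that $\ell^{n-1}\int_{t-\ell}^t|v|\le A$. Then $|\xi_i(t)|\le c_nA/\ell^{i-1}$ for $i=2,\dots,n$, where $c_n\ge1$ depends only on $n$.
\end{lem}

\begin{proof}
The polynomial in \eqref{taylor} is bounded by $4A$ on $[t-\ell,t]$. Rescale this interval to $[-1,0]$ and use the equivalence of norms on polynomials of degree less than $n$.
\end{proof}

\begin{thm}\label{thm:gain}
For every stabilizer $G$ there are $Q$ and $C_0$, depending only on $G$, with the following property. Let $\delta,H,T>0$, let $f$ be continuous, and let $v$ be admissible on $[0,T]$. Then every solution of \eqref{flow}--\eqref{reset} extends to $[0,T]$ with finitely many resets, and almost everywhere
\begin{equation}\label{gainbound}
L(t)\le C_0\Lambda(t),\qquad |w_i^0(t)|\le\frac{C_0\delta}{m(t)^i}\ \ (i\ge1),\qquad |\xi_i(t)|\le\frac{C_0\delta}{m(t)^{i-1}}\ \ (i\ge2).
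\end{equation}
\end{thm}

\begin{proof}
Let $M\ge1$ bound the norm of $G(e,\zeta)$ for $|e|\le1$, $|\zeta|\le1$. Between resets,
\begin{equation}\label{apriori}
|w_i^0|\le M\Delta/h^i,\qquad |\dot\zeta|\le M/h,\qquad |\xi_1-o|\le\Delta+\delta\le2\Delta .
\end{equation}
Hence every solution continues until the next reset or until $T$. Set
\[
B=2^nMc_n,\qquad Q=B/a,\qquad \gamma=\frac1{16n(B+MQ)} .
\]
The main step is to prove that every reset time $t_{k+1}\le T$ satisfies
\begin{equation}\label{dwell}
t_{k+1}-t_k\ge\gamma\,m(t_{k+1}).
\end{equation}

Write $m=m(t_{k+1})$ and suppose that $t_{k+1}-t_k<\gamma m$. By \eqref{m},
\begin{equation}\label{mass}
\int_{t_k-m/2}^{t_{k+1}}|v|\le\delta/m^{n-1}.
\end{equation}
If $k\ge1$, put $\ell=\min\{\ell_k,m/2\}$. The interval $(t_k-\ell,t_k)$ contains no reset, and on it $h\ge h(t_k^-)-a\ell\ge\ell/2$. By \eqref{apriori} and \eqref{mass}, Lemma~\ref{lem:interpolation} applies with $A=2^nM\Delta$. Therefore
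\begin{equation}\label{atreset}
|\xi_i(t_k)|\le B\Delta/\ell^{i-1},\qquad i\ge2 .
\end{equation}
For every $k\ge0$ one also has $|\xi_1(t_k)-o(t_k^+)|\le\delta$.

First consider $k\ge1$ and $\ell_k\le m/2$. Then $h(t_k^+)=\ell/Q$, and $h\le m$ on $[t_k,t_{k+1})$. Define
\[
X_1=(\xi_1-o)/\Delta,\qquad X_i=h^{i-1}\xi_i/\Delta\quad(i\ge2).
\]
In the time variable $\int dt/h$, the vector $\Xi=(X,\zeta)$ satisfies \eqref{perturbed} with $e=y^v/\Delta$ and $|R|=h^n|v|/\Delta$. Here $|e|\le a$, and the integral of $|R|$ in the new time equals $\int h^{n-1}|v|\,dt/\Delta\le a$ by \eqref{mass}. Just after the reset, $\zeta=0$ and $|X_1|\le a$, while \eqref{atreset} gives $|X_i|\le B/Q=a$ for $i\ge2$. Lemma~\ref{lem:robust} now gives $|\zeta|<1/2$ and $|y^0-o|/\Delta<1/2+a<1$ at $t_{k+1}^-$. No reset can occur there, a contradiction.

Next consider the remaining cases. If $k\ge1$ and $\ell_k>m/2$, then \eqref{atreset} holds with $\ell=m/2$, and $h\ge m/(2Q)$ on $[t_k,t_{k+1})$. Both facts also hold for $k=0$, because $\xi(0)=0$ and $m\le H+t_1\le H+m/2$. Equations \eqref{taylor}, \eqref{apriori} and \eqref{mass} then give
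\[
|\xi_1(t_{k+1})-\xi_1(t_k)|\le2n\gamma(B+MQ)\Delta+\delta=\Delta/8+\delta .
\]
At $t_{k+1}^-$, therefore, $|y^0-o|\le3\delta+\Delta/8<\Delta$ and $|\zeta|\le2MQ\gamma<1$. This is again a contradiction, and \eqref{dwell} is proved.

Since the function $m$ is bounded below, there are finitely many resets in $[0,T]$. From $h(t_k^-)\ge a(t_k-t_{k-1})$ and \eqref{dwell} one obtains $\ell_k\ge a\gamma m(t_k)$. Between $t_k$ and the next reset, \eqref{m} gives
\[
h(t)=\frac{\ell_k}{Q}+a(t-t_k)\ge\frac{a\gamma}{Q}\,m(t).
\]
The same bound holds before the first reset, where $h=H+at$. This proves the first two inequalities in \eqref{gainbound}.

For the third, put $\ell=m(t)/2$. By \eqref{m}, $m\ge\ell$ on $[t-\ell,t]\cap[0,\infty)$, so $h\ge a\gamma\ell/Q$ there. By \eqref{dwell}, this interval contains at most $1+1/\gamma$ resets, each of which moves $o$ by at most $\Delta$. In view of \eqref{apriori} and \eqref{m}, Lemma~\ref{lem:interpolation} applies with $A$ equal to $\delta$ times a constant that depends only on $G$.
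\end{proof}

\begin{rem}
Let $z(0)=0$ and $|\nu|\le\delta$, and take $v=-\rho$. For the STA, Theorem~\ref{thm:gain} gives
\[
\beta(t)\le k_2C_0\max\{\bar\rho(t),\,\delta/(H+t)^2\}.
\]
Up to a constant factor, this is the upper bound on the gain sought in \cite{Xiong}, with $|\rho(t)|$ replaced by a local average. It holds under noise and without any bound on $\rho$ or $\dot\rho$. It also holds with $\bar\rho$ replaced by $\bar v$ for every other admissible $v$.
\end{rem}

\subsection{Return to the band}

The gain law lets the reference $o$ drift, so it does not keep the output near zero. It does ensure that $y^0$ is within $\delta$ of a function $\xi_1$ of limited speed:
\begin{equation}\label{speed}
|\dot\xi_1|\le2C_0\delta/m .
\end{equation}
The correction below approximates $y^0$ by a staircase and subtracts a smoothed copy of that staircase from the output.

Fix $\kappa>1$ and $\eps\in(0,1]$, and put
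\[
d=(\kappa-1)\delta/2,\qquad N=1+\lceil(2+2C_0)\delta/d\rceil .
\]
Two further parameters $\theta,\eta\in(0,1)$ are chosen in the proof of Theorem~\ref{thm:main}.
\begin{description}
\item[(i)] The staircase $\sigma$ starts at zero. Whenever $|y^0-\sigma|$ reaches $\delta+d$, it steps by $d$ towards $y^0$.
\item[(ii)] The steps are dealt out in turn to $N$ followers. Thus $\sigma=\sigma_1+\dots+\sigma_N$, where $\sigma_i$ is the sum of the steps whose ordinal number equals $i$ modulo $N$.
\item[(iii)] Let $s_1<s_2<\cdots$ be the step times of $\sigma_i$, let $s_0=-H$, and let $\lambda_j=s_j-s_{j-1}$. Follower $i$ has an output $q=q_i$, a pending distance $b=b_i$ and a time constant $g$. Initially $g=H$ and $b=q=\dots=q^{(n-1)}=0$. Between its steps,
\begin{equation}\label{follower}
\dot g=1,\qquad \dot b\in-\frac{2d}{g}\sgn b,\qquad \sum_{l=0}^n\binom nl(\theta g)^lq^{(l)}=\sigma_i-b .
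\end{equation}
At $s_j$, the states $q,\dots,q^{(n-1)}$ are unchanged and
\begin{equation}\label{followerreset}
g^+=\eta\lambda_j,\qquad b^+=\sigma_i(s_j^+)-q(s_j).
\end{equation}
\item[(iv)] The input applied to \eqref{plant} is
\begin{equation}\label{input}
w_i=w_i^0\quad(i<n),\qquad w_n=w_n^0-\sum_{i=1}^Nq_i^{(n)} .
\end{equation}
\end{description}
By linearity $y^0=y+\sum_iq_i$, so $y^0$ is available from the measurement. The result is an output feedback with finitely many states, whose number depends only on $G$ and $\kappa$.

\begin{thm}\label{thm:main}
Let $n\ge2$, let $G$ be a stabilizer, and let $\kappa>1$. There are positive constants $\theta$, $\eta_0$ and $C$, depending only on $G$ and $\kappa$, such that the controller \eqref{input} with $\eta=\eta_0\eps$ has the following properties. For all $\eps\in(0,1]$ and $\delta,H,T>0$, every continuous $f$, and every $v$ admissible on $[0,T]$, all solutions extend to $[0,T]$, the bounds \eqref{gainbound} hold, and:
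\begin{enumerate}
\item For every $s\ge0$,
\begin{equation}\label{accuracy}
\meas\{t\in[0,T]:|y(t)|>\kappa\delta+s\}\le\eps\,(T+H)\,e^{-s/(C\delta)} .
\end{equation}
\item Almost everywhere, $|w_n(t)|\le C\eps^{-n}\Lambda(t)$.
\item For every cost $\Phi$,
\begin{equation}\label{cost}
\int_0^T\Phi\Big(\frac{\eps^n|w_n|}{C}\Big)dt\le\eps\Big(\int_0^T\Phi(|v|)\,dt+H\Phi(\delta/H^n)\Big).
\end{equation}
\end{enumerate}
In particular, for all $p\in[1,\infty]$,
\begin{equation}\label{Lp}
\|w_n\|_{L^p[0,T]}\le C\eps^{-(n-1/p)}\big(\|v\|_{L^p[0,T]}+\delta H^{1/p-n}\big).
\end{equation}
\end{thm}

\begin{proof}
The signals $w^0$ and $y^0$ do not depend on the followers, so Theorem~\ref{thm:gain} applies to them.

First, the steps of $\sigma$ are counted. Since $y^0$ is continuous and $|y^0(0)|\le\delta$,
\begin{equation}\label{play}
|y^0-\sigma|\le\delta+d,\qquad |\xi_1-\sigma|\le2\delta+d .
\end{equation}
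Just before an upward step, $y^0-\sigma=\delta+d$, and hence $\xi_1-\sigma\ge d$. Downward steps are symmetric. Every step thus decreases $|\xi_1-\sigma|$ by exactly $d$, and an interval $I$ contains at most $(2\delta+d+\int_I|\dot\xi_1|)/d$ steps. On $I=[t-m(t)/2,t]\cap[0,\infty)$ one has $m\ge m(t)/2$, so $\int_I|\dot\xi_1|\le2C_0\delta$ by \eqref{speed}. This interval therefore contains at most $N$ steps, and at most one step of each follower. Consequently each follower has finitely many steps in $[0,T]$, and
\begin{equation}\label{gaps}
\lambda_j\ge m(s_j)/2 .
\end{equation}
For $j=1$, this follows directly from $\lambda_1=H+s_1$.

Second, the tracking error of one follower is bounded. Define
\[
Y=\big(q-\sigma_i+b,\ \theta g\dot q,\ \dots,\ (\theta g)^{n-1}q^{(n-1)}\big).
\]
Let $A$ be the companion matrix of $(s+1)^n$, and let $P>0$ solve $A^TP+PA=-I$. Between steps, \eqref{follower} gives
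\[
\theta g\dot Y=(A+\theta D)Y+(\theta g\dot b,0,\dots,0),\qquad |g\dot b|\le2d .
\]
If $4\theta\|PD\|\le1$, the function $U=Y^TPY$ satisfies
\[
\theta g\dot U\le-\tfrac12|Y|^2+4\theta d\|P\||Y| .
\]
At a step, $g^-\ge\lambda_j$, so $g^+\le\eta g^-$. Also $Y_1^+=0$, and hence $|Y^+|\le\eta|Y^-|$. Choose
\[
\eta_0=\min\Big\{\sqrt{\lambda_{\min}(P)/\lambda_{\max}(P)},\ \frac1{e^2N}\Big\}.
\]
Then $U$ does not increase at steps. As $Y(0)=0$, it follows that $|Y|\le C_1\theta d$ at all times, with $C_1$ depending only on $n$. Fix $\theta$ small enough that also $C_1\theta\le1/N$. With a constant $C_2$ depending only on $G$ and $\kappa$,
\begin{equation}\label{Y}
|q-\sigma_i+b|\le d/N,\qquad |q^{(n)}|\le C_2\delta/g^n .
\end{equation}

Third, the accuracy is estimated. Since $y=y^0-\sum_iq_i$, \eqref{play} and \eqref{Y} give
\begin{equation}\label{yb}
|y|\le\delta+2d+\sum_i|b_i|=\kappa\delta+\sum_i|b_i| .
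\end{equation}
For one follower, let $Z=g\,e^{|b|/d}$. While $b\ne0$, \eqref{follower} gives $\dot Z=-e^{|b|/d}$. At a step, $b^+-b^-=\pm d-Y_1^-$ has modulus at most $2d$, so $Z^+\le\eta e^2Z^-\le Z^-$.

Before $s_1$ one has $b=0$. Split $[s_1,T]$ at those steps $s_j$ for which $b(s_j^-)=0$. On each piece, $b$ is nonzero on an initial subinterval and zero afterwards. On that subinterval, $Z$ is positive, starts from at most $e^2\eta\lambda_j$, and decreases at the rate $e^{|b|/d}$. Since $\sum_j\lambda_j\le T+H$,
\[
\int_{\{t\le T:\ b\ne0\}}e^{|b|/d}\,dt\le e^2\eta(T+H)\le\frac{\eps(T+H)}{N}.
\]
If $|y|>\kappa\delta+s$, then some $|b_i|$ exceeds $s/N$, by \eqref{yb}. The set of such times has measure at most $\eps(T+H)e^{-s/(Nd)}$. This is \eqref{accuracy}.

Finally, the effort is estimated. A follower has $q^{(n)}=0$ before $s_1$. Between $s_j$ and its next step, \eqref{gaps} and \eqref{m} give
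\[
g(t)=\eta\lambda_j+t-s_j\ge\eta\,m(t)/2 .
\]
Together with \eqref{Y} and \eqref{gainbound}, this proves the second claim. For the third, let $F(\ell)=\Phi(c_0\delta/\ell^n)$. By \eqref{convex} and $n\ge2$, one has $\int_\lambda^\infty F\le\lambda F(\lambda)$. Hence \eqref{Y} and Lemma~\ref{lem:packing} give
\[
\int_0^T\Phi\Big(\frac{c_0\eta^n|q^{(n)}|}{C_2}\Big)dt\le\sum_j\int_{\eta\lambda_j}^\infty F(g/\eta)\,dg\le\eta\sum_j\lambda_jF(\lambda_j)\le\eps J .
\]
By \eqref{gainbound}, \eqref{convex} and Lemma~\ref{lem:average},
\[
\int_0^T\Phi\Big(\frac{\eps^n|w_n^0|}{2^{n+2}C_0}\Big)dt\le\eps J .
\]
The input $w_n$ is the sum of these $N+1$ terms, so convexity yields \eqref{cost} for a sufficiently large $C$. Inequality \eqref{Lp} follows by taking $\Phi(s)=s^p$ when $p<\infty$, and from the second claim when $p=\infty$.
\end{proof}

\begin{rem}
With the linear stabilizer, $w_1=\dots=w_{n-1}=0$. Then \eqref{Lp} bounds the entire input, and for $p=1$ it bounds the total variation of $u$. With the STA, \eqref{Lp} bounds the discontinuous channel $w_2$, while \eqref{gainbound} bounds only the amplitude of $w_1$. If $|\nu|\le\delta_\nu$, then \eqref{accuracy} holds for $z_1$ with $\kappa\delta+\delta_\nu$ in place of $\kappa\delta$.
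\end{rem}

\subsection{Optimality}

In this subsection only $w_n$ is used, and it is written $w$. A \emph{causal controller} is any deterministic rule that assigns a locally integrable $w$ to every smooth $f$ that vanishes at $t=0$ with all its derivatives, in such a way that $w$ on $[0,t]$ depends only on $f$ on $[0,t]$. Each such $f$ arises from $z(0)=0$, $\nu=0$ and $\rho=f^{(n)}$. The definition therefore includes controllers with unlimited memory that measure $z$ and $\rho$ exactly.

A causal controller \emph{has ratio $R$} for $(p,\kappa,\eps)$ if there is a constant $B$ such that
\begin{equation}\label{ratio}
\meas\{t\in[0,T]:|y|>\kappa\delta\}\le\eps T+B,\qquad \|w\|_{L^p[0,T]}\le R\|v\|_{L^p[0,T]}+B
\end{equation}
for all such $f$, all $T$, and all $v$ admissible on $[0,T]$. Let $R^*(p,\kappa,\eps)$ be the infimum of the achievable ratios.

\begin{thm}\label{thm:lower}
Let $n\ge2$, $p\in[1,\infty]$ and $0<\eps\le1/64$. If $1<\kappa<2$, then
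\[
c\,(2-\kappa)\,\eps^{-(n-1/p)}\le R^*(p,\kappa,\eps)\le C\,\eps^{-(n-1/p)},
\]
where $c>0$ depends only on $n$, and $C$ only on $n$ and $\kappa$. If $0<\kappa<1$, no finite ratio is achievable.
\end{thm}

\begin{proof}
With the linear stabilizer, the closed loop of Theorem~\ref{thm:main} has unique solutions and defines a causal controller. This gives the upper bound.

For the lower bound, fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$, and let $A=\max|\phi^{(n)}|$. Take $\ell>0$ and $\tau=32\eps\ell\le\ell/2$. The signal $f$ consists of $K$ rounds of length $4\ell$ and is zero afterwards. In the local time $s\in[0,4\ell]$ of a round, and with a sign $\varsigma=\pm1$ chosen for that round, set
\[
f=2\varsigma\delta\Big[\phi\Big(\frac{s-\ell}{\tau}\Big)-\phi\Big(\frac s\ell-2\Big)\Big],\qquad
\psi=\varsigma\delta\Big[\phi\Big(\frac s\ell\Big)-\phi\Big(\frac s\ell-3\Big)\Big].
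\]
Outside $[\ell,3\ell]$ one has $f=0$ and $|\psi|\le\delta$. Inside, $\psi=\varsigma\delta$ and $0\le\varsigma f\le2\delta$. Thus $|f-\psi|\le\delta$, and $v=-\psi^{(n)}$ is admissible for every choice of signs. With $T=4K\ell$,
\begin{equation}\label{vnorm}
\|v\|_p\le(4K\ell)^{1/p}A\delta\ell^{-n}.
\end{equation}

The signs are chosen one after another. Let $\Pi$ be the Taylor polynomial of degree $n-1$ of $x_1$ at the local time $\ell$. By causality, $\Pi$ does not depend on the sign of the current round or of later rounds. Choose $\varsigma$ so that $\varsigma\Pi\ge0$ on at least half of $W=[\ell+\tau,\ell+2\tau]$. Call the round \emph{cheap} if
\[
\int_\ell^{\ell+2\tau}|w|<(2-\kappa)\,\delta\,(2\tau)^{1-n}.
\]
In a cheap round, $|x_1-\Pi|<(2-\kappa)\delta$ on $W$, while $f=2\varsigma\delta$ there. Hence $|y|>\kappa\delta$ on a set of measure at least $\tau/2=16\eps\ell$. By \eqref{ratio}, at most $K/4+B/(16\eps\ell)$ rounds are cheap. Choose $K$ so large that this number is at most $K/2$ and that $K\ell\ge1$. H\"older's inequality in the other rounds gives
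\[
\|w\|_p\ge(K/2)^{1/p}(2-\kappa)\,\delta\,(64\eps\ell)^{1/p-n}.
\]
Insert this and \eqref{vnorm} into \eqref{ratio}, and divide by $(K\ell)^{1/p}\delta\ell^{-n}$:
\[
2^{-1/p}(2-\kappa)(64\eps)^{1/p-n}\le4^{1/p}AR+B\ell^n/\delta .
\]
Letting $\ell\to0$ proves the lower bound with $c=64^{-n}/(8A)$.

For $\kappa<1$, use rounds of length $3\tau$ with $f=\varsigma\delta[\phi(s/\tau)-\phi(s/\tau-2)]$. Now $v=0$ is admissible, so $\|w\|_p\le B$. Take $\Pi$ at the start of each round, and choose $\varsigma$ as before with $W=[\tau,2\tau]$. For small $\tau$ one has $|x_1-\Pi|\le B(2\tau)^{n-1/p}<(1-\kappa)\delta$ on $W$. Then $|y|>\kappa\delta$ during at least one sixth of every round, which contradicts \eqref{ratio} for large $T$.
\end{proof}

\section{Example}\label{sec:example}

After the equivalent control is applied, the sliding variable of the electromechanical emulator in \cite{Xiong} obeys \eqref{plant} with $n=2$ and
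\[
\rho_0(t)=10\sin2\pi t+5\cos5\pi t .
\]
Add a ripple and consider $\rho=\rho_0+A\omega^2\cos\omega t$ with $A>0$, $z(0)=0$ and $|\nu|\le\delta-2A$.

A gain that dominates $|\rho(t)|$ has a long-run mean of at least $2A\omega^2/\pi-15$. The same bound applies to the total variation per unit time of a control that compensates the perturbation exactly. Both grow without limit in $\omega$.

However, $v=-\rho_0$ is admissible, because it gives $y^v=A(1-\cos\omega t)+\nu$. With the STA, Theorem~\ref{thm:gain} yields
\[
\beta(t)\le k_2C_0\max\{15,\ \delta/(H+t)^2\}.
\]
With the linear stabilizer, Theorem~\ref{thm:main} bounds the total variation of $u$ on $[0,T]$ by $C\eps^{-1}(15T+\delta/H)$. Neither bound depends on $\omega$, although the controller is not told which part of $\rho$ can be ignored.

For a second case, keep $z(0)=0$ and $|\nu|\le\delta$, and let $\rho$ be a pulse that ends at time $t_*$ and has $\int|\rho|=I$. Then \eqref{r} gives $\bar\rho\le I^2/\delta$ at all times and $\bar\rho(t)\le\delta/(t-t_*)^2$ for $t>t_*$. The gain is thus bounded independently of the height of the pulse, and it decays to zero afterwards.

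\section{Conclusion}\label{sec:conclusion}

An adaptive output feedback has been constructed for perturbed integrator chains whose effort is comparable, for every perturbation and every convex cost, to that of any input that keeps the measured output in a given band. It needs no bound on the perturbation. When the band is enlarged by a factor $\kappa\in(1,2)$ and may be left during a fraction $\eps$ of the time, its $L^p$ ratio $C\eps^{-(n-1/p)}$ has the best order available to a deterministic causal controller.

The results concern a band rather than exact sliding. They assume a known control coefficient and no actuator dynamics, and the constants have not been optimized. The case $\kappa=1$ and the optimal order for $\kappa\ge2$ remain open.

\end{document}
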